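# Causal Sensor Placement within an Additive Gap for Polynomial Networks with Linear Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sensor placement asks for at most $k$ of $n$ processes that send the most *directed information* to the others. The objective is submodular and non-monotonic, and efficient algorithms that rely on submodularity alone cannot guarantee half of the optimum. We prove additive guarantees for stationary polynomial autoregressions with independent Gaussian noise whose feedback loops are linear and stable. Suppose the network has lag order $p$, degree $D$ in its noise, and a dynamic range of $\Lambda$ nats. Then plain greedy selection is within $O(Dp^3k^6\log(Dpk\Lambda))$ nats per time step of the optimum, which can be of order $k\Lambda$. The loss is thus doubly logarithmic in the signal-to-noise ratio. For linear networks, a deterministic polynomial-time algorithm loses only $O(pk)$ nats, whatever the size and coefficients of the network. For all large $p$ this order is optimal unless P = NP. We also show that a constant-factor barrier returns if a quantizer is allowed in place of the polynomials.

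## 1 Introduction

Monitoring a network of interacting random processes often starts with the choice of a few sites. Zhou and Spanos [1] proposed choosing the sites that best explain the evolution of the others, as measured by *Directed Information (DI)* [2]. They called this problem causal sensor placement. A main attraction of DI is that it captures nonlinear influence, and it has become a standard tool for describing causal networks [3].

The known guarantees for this problem come from submodularity. In [1] the objective is shown to be submodular but not monotonic, so random greedy [4] achieves a $1/e$ fraction of the optimum. A "submodularity index" is proposed there to refine that fraction. The best general ratio we know of is $0.401$ [5], and polynomially many function evaluations cannot guarantee more than $0.478$ [6][7]. Related work on static Gaussian fields [8] and on nonlinear sensors [9] also gives constant ratios. In the experiments of [1], however, greedy solutions are close to optimal. This raises the question of whether DI has structure that submodularity misses.

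Such structure is known for a single determinant. Greedy selection of $k$ vectors loses $O(k\log k)$ in log-volume [10], and Nikolov's algorithm loses $O(k)$ [11]. Recent work treats partition constraints as well [12][13]. These results do not apply directly to DI. In a linear network DI averages different log-determinants over frequency, and in a nonlinear network the gains also change from one step to the next. General averages of log-determinants encode maximum coverage, where a constant fraction must be lost.

In this work we show that stationarity, bounded lag order and bounded degree prevent that loss. We seek an additive gap that is insensitive to the gains, as is customary in network information theory [14]. For the networks defined in Section 2, our contributions are the following.

1. DI is close to the expected log-volume of certain columns of a Jacobian (Theorem 1).
2. Greedy selection has an additive gap that is doubly logarithmic in the signal-to-noise ratio, for every vector of sensor prices (Theorem 2).
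3. For linear networks, a gap of $O(pk)$ is attainable in polynomial time, and for large $p$ this order is optimal unless P = NP (Theorems 3 and 4).

To our knowledge, these are the first guarantees for causal sensor placement in which the ratio of an efficient algorithm tends to one as the signals grow.

Section 2 defines the model. Section 3 turns DI into a volume, and Section 4 analyzes greedy selection through a flatness index. Section 5 treats linear networks and hardness. All proofs are in the supplementary material at the end.

## 2 Preliminary

Logarithms are natural, $c_0=\frac12\log(2\pi e)$, and $C$ denotes absolute constants. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. For a matrix $B$, its singular values are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and $\operatorname{vol}B=\det(B^\top B)^{1/2}$.

**Polynomial Networks** Let $V=\{1,\dots,n\}$ and
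$$X_t=F(X_{t-1},\dots,X_{t-p})+W_t,\qquad W_t\sim N(0,I_n)\ \text{i.i.d.},\tag{1}$$
where $F$ is a polynomial map and $p\ge1$. Independent noises with other positive variances reduce to (1) by rescaling the processes, which does not change DI. Draw an edge $j\to i$ if $F_i$ depends on process $j$.

**Definition 1** *The network has **linear feedback** if the following hold for each strongly connected component. Its own variables enter its equations only through monomials of degree one, and the linear recursion formed by these monomials is stable.*

*The **degree** $D$ is the least integer for which there are weights $D_i\in\{1,\dots,D\}$ such that every monomial of $F_i$ has total weight at most $D_i$.*

Every stable vector autoregression with independent Gaussian noises belongs to this class, with $D=1$. So does any feedforward arrangement of such systems joined by polynomial links. Degrees can multiply along a chain of nonlinear links.

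Solving the components in topological order gives the stationary solution, which we use throughout. Each $X_{i,t}$ is a polynomial of degree at most $D_i$ in $(W_s)_{s\le t}$. Here polynomials in infinitely many variables are understood as $L^2$ limits of bounded degree. The entries of $\nabla F$ along the trajectory also have degree at most $D$. The *dynamic range* is
$$\Lambda=\lceil 2+\log\kappa\rceil,\qquad \kappa=E|X_0|^2+E|\nabla F(X_{-1},\dots,X_{-p})|^2 .$$
So $\kappa$ is the total signal power plus the total squared gain, in units of the noise.

**Directed Information** Write $X_S^t=(X_{i,s})_{i\in S,\,1\le s\le t}$ and $\bar S=V\setminus S$. The DI rate from $S$ to its complement is
$$f(S)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T I\big(X_S^t;X_{\bar S,t}\mid X_{\bar S}^{t-1}\big)=\lim_{T\to\infty}\frac{h(X_{\bar S}^T)}{T}-|\bar S|c_0,\tag{2}$$
where $h$ is differential entropy. The second equality follows from (1) and the independence of the noises.

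**Gaussian Polynomials** Let $q\not\equiv0$ be a vector-valued polynomial of degree at most $\Delta\ge1$ in independent standard Gaussians, and put $\|q\|_2=(E|q|^2)^{1/2}$. The inequality of Carbery and Wright [15] states that
$$P\big(|q|<\epsilon\|q\|_2\big)\le C\Delta\,\epsilon^{1/\Delta}.\tag{3}$$
It is independent of all dimensions, so it passes to $L^2$ limits. In particular $q\ne0$ almost surely. Integrating (3) gives
$$E\log|q|\ge\log\|q\|_2-C\Delta\log(2\Delta).\tag{4}$$
We also need a vector-valued form of an inequality of Kane [16].

**Lemma 1** *If $q$ depends on finitely many variables, then $E\,(|\nabla q|/|q|)^{1/2}\le C\Delta$.*

## 3 Problem Formulation and Volume Analysis

Sections 3 and 4 concern polynomial networks with linear feedback. For a budget $1\le k\le n$, the problem is
$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k}f(S).$$
This is problem OPT1 of [1], stated per time step.

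**A Short Horizon Suffices** Let $\mathcal P$ be the past up to time $0$, and define
$$f_T(S)=\tfrac1T h(X_{\bar S}^T\mid\mathcal P)-|\bar S|c_0=|S|c_0-\tfrac1T h(X_S^T\mid X_{\bar S}^T,\mathcal P).\tag{5}$$
The two expressions agree because $h(X_V^T\mid\mathcal P)=nTc_0$.

**Lemma 2** *For $T\ge p$, we have $f_T(S)\le |S|\Lambda/2$ and*
$$f_T(S)\le f(S)\le f_T(S)+p|S|\Lambda/T.$$

A horizon of order $\Lambda$ therefore determines the rate up to $O(p|S|)$, even if the network mixes much more slowly.

**Directed Information as a Volume** Given $\mathcal P$, equation (1) defines a polynomial bijection between $(X_1,\dots,X_T)$ and $(W_1,\dots,W_T)$. Its Jacobian
$$M=\frac{\partial(W_1,\dots,W_T)}{\partial(X_1,\dots,X_T)}$$
is a random lower triangular matrix with unit diagonal. Column $(i,t)$ is supported on the times $t,\dots,t+p$. Let $M_S$ consist of the $|S|T$ columns belonging to $S$, and set
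$$v_T(S)=\tfrac1T\,E\log\operatorname{vol}M_S,\qquad v_T(\emptyset)=0 .$$

**Theorem 1** *For nonempty $S$ and $T\ge p$,*
$$|f(S)-v_T(S)|\le C|S|\log(D|S|T\Lambda)+p|S|\Lambda/T .$$

The posterior law of $X_S$ given $X_{\bar S}$ may have many modes and may follow a curved surface. The theorem says that linearization along the true trajectory nevertheless gives its entropy up to the stated error.

## 4 Flatness Index and Performance Guarantee

Each sensor contributes a block of $T$ columns to $M$. Volume maximization over arbitrary blocks is as hard as coverage. We will show that our blocks behave almost like single vectors.

**Flatness Index and its Properties** For $o\notin A$, let $B_{A,o}$ be the projection of $M_{\{o\}}$ onto the orthogonal complement of the columns of $M_A$. The marginal gain of $o$ is
$$\delta(A,o)=v_T(A\cup\{o\})-v_T(A)=\tfrac1TE\log\operatorname{vol}B_{A,o}.$$

**Definition 2** *The flatness index is*
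$$\theta_T(k)=\max_{|A|<k,\ o\notin A}\ \frac1{2T}\,E\log\det\!\big(I+e^{-2\delta(A,o)}B_{A,o}^\top B_{A,o}\big).$$

If all singular values of each $B_{A,o}$ equal one constant, the index is $\frac12\log2$. It is large when a sensor is highly informative in some directions and redundant in others. Like the submodularity index of [1], it measures how far the objective is from an ideal case.

We allow arbitrary real *prices* $\pi_i$ and write $\pi(S)=\sum_{i\in S}\pi_i$.

**Lemma 3** *Let $|O|=j\le k$, and let $A_0,\dots,A_{j-1}$ be any sets with $|A_i|=i$. Then*
$$v_T(O)-\pi(O)\le\sum_{i=0}^{j-1}\max_{o\notin A_i}\big(\delta(A_i,o)-\pi_o\big)+k^2\theta_T(k).$$

To bound the index, we first show that time shifts of one short polynomial vector nearly attain Hadamard's inequality.

**Lemma 4** *Let $b,\Delta,L\ge1$. For $t=1,\dots,L$, let $u_t$ be a random vector with blocks $a_{t,0},\dots,a_{t,b}\in\mathbb R^m$ at positions $t,\dots,t+b$, and zero elsewhere. Suppose each block is a Gaussian polynomial of degree at most $\Delta$, and $\|a_{t,j}\|_2$ does not depend on $t$. If $\alpha=\|u_t\|_2>0$, then*
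$$\log\alpha-Cb^2\Delta\log(2b\Delta L)\le\tfrac1LE\log\operatorname{vol}(u_1,\dots,u_L)\le\log\alpha .$$

The matrix $B_{A,o}$ is neither banded nor polynomial, since it involves a projection over the whole horizon. The key step is to find a short polynomial vector that $B_{A,o}$ maps to another short polynomial vector. Stationarity then supplies enough shifts of this pair to fill all but $2pk$ dimensions.

Such a pair exists by a dimension count in the spirit of Ore [17]. Similar algebra underlies the integer rank of a nonlinear system [18]. Lemma 4 turns this statement about ranks into one about magnitudes.

**Lemma 5** *If $T\ge\max(\Lambda,4pk)$, then $\theta_T(k)\le CDp^3k^4\log(DpkT)$.*

**Greedy Algorithm and Performance Bound**

---
**Algorithm 1** Greedy Placement

1. Set $S_0=\emptyset$.
2. For $j=1,\dots,k$, form $S_j$ by adding to $S_{j-1}$ the new element that gives the largest estimated value of $f-\pi$. Do so even if the value decreases.
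3. Return the set among $S_0,\dots,S_k$ with the largest estimated value.

---

**Theorem 2** *Consider a polynomial network (1) with linear feedback, and any prices. Suppose the estimates in Algorithm 1 have error at most $\epsilon$. Then for every $j\le k$,*
$$f(S_j)-\pi(S_j)\ \ge\ \max_{|O|=j}\big(f(O)-\pi(O)\big)-CDp^3k^6\log(Dpk\Lambda)-2k\epsilon .$$
*In particular, with zero prices and exact values, the returned set satisfies*
$$f(S)\ge\mathrm{OPT}-CDp^3k^6\log(Dpk\Lambda).$$

The network size and the coefficients enter only through $\log\Lambda$, which is essentially $\log\log\kappa$. The optimum can be of order $k\Lambda$. For example, $k$ disjoint links of gain $g\ge k+1$ give $\mathrm{OPT}=\frac k2\log(1+g^2)$ and $\Lambda=O(\log g)$. For fixed $k,p,D$, the greedy ratio tends to one along every sequence of networks with $\mathrm{OPT}/\log\Lambda\to\infty$.

Set functions for which greedy selection is exactly optimal at all sizes and all prices are the *well-layered maps* of Dress and Terhalle [19], which belong to the theory of valuated matroids. Theorem 2 says that DI has this property up to the stated gap.

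The algorithm does not need to estimate an $n$-dimensional entropy.

**Corollary 1** *Suppose $F$ and $\Lambda$ are known and independent stationary trajectories can be sampled. Put $T=\Lambda+4pk$. In each step, estimate $f(S)$ by averaging $\frac1T\log\operatorname{vol}M_S$ over $Cnk^3T^2/\zeta$ fresh trajectories of length $T+p$. With probability at least $1-\zeta$, the conclusions of Theorem 2 hold without the $\epsilon$ term.*

## 5 Linear Networks and Limits of the Guarantee

**One Evaluation Point Suffices** Let $F=\sum_{\ell=1}^pH_\ell X_{t-\ell}$ and $M(z)=I-\sum_\ell H_\ell z^\ell$. Stability means that $M(z)$ is invertible for $|z|\le1$. In this case $f(S)$ is a logarithmic Mahler measure. Mahler's classical comparison of that measure with the maximum modulus [20] lets us replace the frequency integral by one evaluation.

We use Theorem 4 of Nikolov [11]. Given a rational positive semidefinite matrix and a size $s$, it finds in deterministic polynomial time an $s\times s$ principal minor within a factor $e^{s+o(s)}$ of the largest.

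---
**Algorithm 2** Single-Point Placement

1. For each $z\in\{-1+2j/(pk):0\le j\le pk\}$ and each $1\le s\le k$, run Nikolov's algorithm on $M(z)^\top M(z)$ with size $s$.
2. Return the index set of the largest minor found.

---

**Theorem 3** *Consider a stable linear network (1) with rational coefficients.*

*(a) Algorithm 2 runs in deterministic polynomial time and returns $S$ with*
$$f(S)\ge\mathrm{OPT}-pk\log(4e)-Ck.$$

*(b) Algorithm 1, with zero prices and exact values, returns $S$ with $f(S)\ge\mathrm{OPT}-pk^2$.*

Algorithm 2 thus loses $O(p)$ nats per sensor, independently of $n$, the gains and the stability margin.

**Hardness** Neither the dependence on the lag order nor the restriction on the nonlinearity can be dropped.

**Theorem 4** *There are constants $c>0$, $p_0$ and $g_0$ with the following properties.*

*(a) For every fixed $p\ge p_0$, it is NP-hard to find a feasible $S$ with $f(S)\ge\mathrm{OPT}-cpk$ in stable linear networks of lag order at most $p$.*

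*(b) Suppose links may be switched on and off by a three-level quantizer of one process. For every integer $g\ge g_0$, it is NP-hard to find a feasible $S$ with $f(S)\ge\mathrm{OPT}-ck\log g$. This holds in feedforward networks of lag order one, with link gain $g$ and $\mathrm{OPT}\le k\log g+Ck$.*

## 6 Conclusion

In polynomial networks with linear feedback, directed information is close to a log-volume whose blocks behave like single vectors. Greedy placement therefore has an additive guarantee, although the objective is not monotonic. For linear networks of large lag order, the best polynomial-time gap has order $pk$ unless P = NP.

The polynomial factor in Theorem 2 is large, so that theorem is informative only at high signal-to-noise ratio. We do not know the right power of $k$, or whether the factor $\log\Lambda$ is needed. Instantaneous coupling, nonlinear feedback and finite alphabets, including the binary data of [1], are outside our model.

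# Supplementary Material: Proofs

Throughout, $\varphi$ is the standard Gaussian density.

### Proof of Lemma 1

We use Kane's rotation argument. Let $W,W'$ be independent standard Gaussian inputs, and let $\ell$ be an independent standard Gaussian linear functional on the range space of $q$. Almost surely
$$g(\omega)=\ell\big(q(W\cos\omega+W'\sin\omega)\big)$$
is a nonzero trigonometric polynomial of degree at most $\Delta$. Factoring it gives
$$|g'/g|\le\Delta+\sum_a|e^{i\omega}-z_a|^{-1},$$
with at most $2\Delta$ roots $z_a$. The mean of $|e^{i\omega}-z|^{-1/2}$ over $\omega$ is bounded uniformly in $z$. Hence the mean of $|g'/g|^{1/2}$ is at most $C\Delta$. By rotation invariance,
$$E\,\big|\ell(\nabla q(W)W')/\ell(q(W))\big|^{1/2}\le C\Delta .$$

Now fix $W$. The expected logarithm of the ratio inside is $E\log|\nabla q(W)W'|-\log|q(W)|$. By (4) in degree one, this is at least $\log(|\nabla q(W)|/|q(W)|)-C$. Jensen's inequality completes the proof. ∎

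### Proof of Lemma 2

Fix a horizon. Given $\mathcal P$, the trajectory has density $\varphi(W)$. The derivative of its logarithm with respect to $X_{i,t}$ is $-\langle W,m\rangle$, where $m$ is column $(i,t)$ of $M$. The block of $m$ at time $s$ is determined before time $s$. Therefore $E\langle W,m\rangle^2=E|m|^2\le\kappa$.

Stam's inequality [21] says that a smooth density on $\mathbb R$ with Fisher information $\mathcal J$ has entropy at least $c_0-\frac12\log\mathcal J$. Together with Jensen's inequality, it gives
$$h(X_{i,t}\mid\mathcal P,\text{ all other coordinates})\ge c_0-\Lambda/2.\tag{6}$$
The chain rule and (5) now give $f_T(S)\le|S|\Lambda/2$. Also $h(X_{i,t})\le c_0+\Lambda/2$, since the variance is at most $\kappa$.

The Markov property gives $I(\mathcal P;X_V^T)=I(\mathcal P;X_V^p)<\infty$. Comparing (2) and (5), we get $f_T(S)\to f(S)$.

Split a horizon $rT$ into $r$ blocks of length $T$. Let $x_a$ and $y_a$ be the parts of block $a$ in $S$ and $\bar S$, and let $\mathcal P_a$ be the entire past of that block. Then
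$$h(X_S^{rT}\mid X_{\bar S}^{rT},\mathcal P)=\sum_a h(x_a\mid\mathcal P_a,y_a,y_{>a}).$$
Dropping $y_{>a}$ increases each term to $T(|S|c_0-f_T(S))$, by stationarity. So $f_{rT}(S)\ge f_T(S)$.

The increase is at most $I(x_a;\text{later blocks}\mid\mathcal P_a,y_a)$. By the Markov property, $x_a$ can be replaced here by its last $p|S|$ coordinates. The two entropy bounds above show that this information is at most $p|S|\Lambda$. Hence $f_{rT}(S)\le f_T(S)+p|S|\Lambda/T$. Let $r\to\infty$. ∎

### Proof of Theorem 1

By Lemma 2, it suffices to compare $f_T$ and $v_T$. All entropies, informations and conditional laws below are also conditioned on $\mathcal P$. Put
$$x=X_S^T,\quad y=X_{\bar S}^T,\quad N=|S|T,\quad J=\operatorname{vol}M_S,\quad \mathcal I=Tf_T(S)=Nc_0-h(x\mid y).$$
We must prove
$$\big|h(x\mid y)+E\log J\big|\le CN\log(DN\Lambda).\tag{7}$$
We have $\mathcal I\le N\Lambda/2$ by Lemma 2. Hadamard's and Jensen's inequalities give $E\log J\le N\Lambda/2$.

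Write $W=(\xi,\nu)$ for the noises in $S$ and in $\bar S$ at times $1,\dots,T$. For fixed $y$, the map $x\mapsto\xi$ is a triangular bijection with determinant one. Thus $\nu=R(\xi,y)$, where $R_t$ is $y_t$ minus a function of $\xi$ and $y_{<t}$. The noise $\nu_t$ is independent of $(\xi,y_{<t})$. It follows that $h(y\mid\xi)=|\bar S|Tc_0$, and so $\mathcal I=I(\xi;y)$.

*Step 1: the posterior spread of $W$.* This is a standard argument for posterior concentration, as in [22]. Let $\xi'$ be a conditionally independent copy of $\xi$ given $y$, and put $d=R(\xi',y)-\nu$. The block $d_t$ is a function of $(\xi,\xi',y_{<t})$.

If $\xi'$ were independent of $(\xi,y)$, successive conditioning would give
$$E\exp\big(-\tfrac12\langle\nu,d\rangle-\tfrac18|d|^2\big)=1.$$
The true law has relative entropy $\mathcal I$ with respect to that independent law. The Donsker–Varadhan inequality therefore gives
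$$E\big[-\tfrac12\langle\nu,d\rangle-\tfrac18|d|^2\big]\le\mathcal I.$$
Since $\nu+d$ and $\nu$ have the same law, $E\langle\nu,d\rangle=-\frac12E|d|^2$. Hence $E|d|^2\le8\mathcal I$, and
$$\rho^2:=E\big|W-E[W\mid y]\big|^2\le N+4\mathcal I\le3N\Lambda .$$

*Step 2: the upper bound in (7).* Let $\Gamma$ be an independent $N\times nT$ standard Gaussian matrix, and put $Z=\Gamma(W-E[W\mid y])$. Every coordinate of $Z$ has second moment $\rho^2$.

For fixed $(\Gamma,y)$, the map $x\mapsto Z$ is polynomial of degree at most $D$. Its Jacobian $\Gamma M_S$ is almost surely invertible. By Bézout's theorem, a point has at most $D^N$ nonsingular preimages. The change of variables formula gives
$$h(x\mid y)+E\log|\det\Gamma M_S|-N\log D\le h(Z\mid\Gamma,y)\le\tfrac N2\log(2\pi e\rho^2).$$
Given $M_S$, the ratio $|\det\Gamma M_S|/J$ is distributed as a product of chi variables with $1,\dots,N$ degrees of freedom. Its expected logarithm is at least $-CN$. This proves the upper bound.

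*Step 3: the tangential part of $W$.* As $x$ varies with $y$ fixed, $W$ traces the graph $\mathcal M_y$ of $R(\cdot,y)$. This is a closed $N$-dimensional submanifold of $\mathbb R^{nT}$. Every point $w$ lies on exactly one such graph. Let $\Pi_w$ be the orthogonal projection onto its tangent space at $w$, which is spanned by the columns of $M_S$.

With $\dot R=\partial R/\partial\xi$, we have $J^2=\det(I+\dot R^\top\dot R)$ and
$$|\Pi_W(0,\nu)|^2=\nu^\top\dot R(I+\dot R^\top\dot R)^{-1}\dot R^\top\nu=:\Upsilon .$$
The rows of $\dot R$ at time $t$ depend only on $(\xi,y_{<t})$. So for each fixed $a\in\mathbb R^N$,
$$E\exp\big(\langle\nu,\dot Ra\rangle-\tfrac12|\dot Ra|^2\big)=1.$$
Averaging over standard Gaussian $a$, as in the method of mixtures [23], gives $E[e^{\Upsilon/2}/J]=1$. Jensen's inequality yields $E\Upsilon\le2E\log J\le N\Lambda$. Thus $\beta=(1+|\Pi_WW|^2)^{1/2}$ satisfies
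$$E\beta^2\le1+2N+2N\Lambda .\tag{8}$$

*Step 4: a regular neighborhood of $W$.* Let $\tau(w)$ be the exterior product of the columns of $M_S$, viewed as a function of the noise $w$. Let $q(w)=(\tau(w),\iota_w\tau(w))$, where $\iota_w$ is contraction with $w$. For fixed past, $q$ is a polynomial of degree at most $DN+1$. Since $|\iota_w\tau(w)|=|\tau(w)|\,|\Pi_ww|$, we have $|q(W)|=J\beta$.

Put
$$\lambda=1+\sum_j\frac{|\nabla^{j+1}q(W)|}{|\nabla^jq(W)|},$$
summing over those $j\ge0$ with $\nabla^jq\not\equiv0$. Lemma 1 gives $E\lambda^{1/2}\le C(DN)^2$, so
$$E\log\lambda\le C\log(2DN).\tag{9}$$
Also $|\nabla^jq(W)|\le\lambda^j|q(W)|$. Set $r=1/(10\lambda\beta)$. For $|w-W|\le r$, Taylor's formula gives
$$|q(w)-q(W)|\le(e^{\lambda r}-1)J\beta\le J/9 .$$
Three facts follow on this ball:

- $|\tau(w)|\le2J$;
- $|\Pi_ww|\le2\beta$;
- the angle between $\tau(w)$ and $\tau(W)$ has cosine at least $1/2$.

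This cosine is the determinant of the orthogonal projection from the tangent space at $w$ to the tangent space at $W$. The singular values of that projection are at most one, so each is at least $1/2$.

*Step 5: the lower bound in (7).* On the part of $\mathcal M_y$ inside the ball, $w\mapsto\Pi_W(w-W)$ is a local diffeomorphism whose inverse stretches lengths by at most two. Since $\mathcal M_y$ is closed, every segment from $0$ of length at most $r/3$ in the tangent space lifts to a path from $W$ of length at most $2r/3$. Along this path, $|w|^2/2$ changes by at most $2\beta r\le1$.

Consider the points of $\mathcal M_y$ with $\varphi(w)\ge\varphi(W)/e$ and $|\tau(w)|\le2J$. Their projection covers a disc of radius $r/3$. Their $N$-dimensional area is therefore at least $(r/(3\sqrt N))^N$. By the area formula, the density of $y$ satisfies
$$\psi(y)=\int_{\mathcal M_y}\frac{\varphi(w)}{|\tau(w)|}\,d\mathcal H^N(w)\ge\frac{\varphi(W)}{2eJ}\Big(\frac r{3\sqrt N}\Big)^N .$$
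Since $h(x\mid y)=E\log(\psi(y)/\varphi(W))$, we obtain
$$h(x\mid y)+E\log J\ge-2-N\,E\log(30\sqrt N\lambda\beta).$$
Now (8) and (9) complete the proof. ∎

### Proof of Lemma 3

Multiply the columns of each process $i$ by $e^{-\pi_i}$. This subtracts the prices from $v_T$ and $\delta$, and it leaves the flatness index unchanged. So we may assume $\pi=0$.

Let $P_i$ project onto the orthogonal complement of the columns of $M_{A_i}$, and let $\delta_i=\max_{o\notin A_i}\delta(A_i,o)$. The matrix $M_O-P_iM_O$ has rank at most $iT$. Hence $\sigma_{iT+a}(M_O)\le\sigma_a(P_iM_O)$, and
$$\begin{aligned}
\sum_{a=1}^T\log\sigma_{iT+a}(M_O)&\le T\delta_i+\tfrac12\log\det\big(I+e^{-2\delta_i}M_O^\top P_iM_O\big)\\
&\le T\delta_i+\sum_{o\in O\setminus A_i}\tfrac12\log\det\big(I+e^{-2\delta_i}B_{A_i,o}^\top B_{A_i,o}\big).
\end{aligned}$$
The second step is Fischer's inequality. As $\delta_i\ge\delta(A_i,o)$, the last sum has expectation at most $kT\theta_T(k)$. Sum over $i<j$ and divide by $T$. ∎

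### Proof of Lemma 4

The upper bound follows from Hadamard's and Jensen's inequalities.

For the lower bound, let $\alpha_j=\|a_{t,j}\|_2$ and $K=(C\Delta bL)^\Delta$. By (3), Markov's inequality and a union bound, with probability at least $1/2$,
$$\alpha_j/K\le|a_{t,j}|\le K\alpha_j\qquad\text{for all }t,j.\tag{10}$$
Put $Q=8K^2$, and choose $s\in\{0,\dots,b\}$ maximizing $\alpha_sQ^{s^2}$. Then
$$\alpha_s\ge\frac{\alpha\,Q^{-b^2}}{\sqrt{b+1}},\qquad \alpha_jQ^{2s(j-s)}\le\alpha_sQ^{-(j-s)^2}\quad\text{for all }j.\tag{11}$$

Assume (10). Let $e_t$ be the unit vector $a_{t,s}/|a_{t,s}|$ placed at position $t+s$. These vectors are orthonormal, so
$$\operatorname{vol}(u_1,\dots,u_L)\ge\big|\det(\langle e_{t'},u_t\rangle)_{t',t}\big|.$$
Multiply entry $(t',t)$ by $Q^{2s(t'-t)}$. This is a conjugation by a diagonal matrix, so the determinant is unchanged.

Each diagonal entry is at least $\alpha_s/K$. Entry $(t',t)$ involves only the block $a_{t,s+t'-t}$. By (10) and (11), the off-diagonal entries of each column have absolute sum at most
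$$2K\alpha_s\sum_{i\ge1}Q^{-i^2}\le\frac{4K\alpha_s}Q=\frac{\alpha_s}{2K}.$$
By Gershgorin's theorem, every eigenvalue has modulus at least $\alpha_s/(2K)$. So the volume is at least $(\alpha_s/2K)^L$ with probability at least $1/2$.

The volume is the norm of $u_1\wedge\dots\wedge u_L$, a polynomial of degree at most $\Delta L$. By (4),
$$E\log\operatorname{vol}(u_1,\dots,u_L)\ge L\log\frac{\alpha_s}{2K}-C\Delta L\log(2\Delta L).$$
The first inequality in (11) finishes the proof. ∎

### Proof of Lemma 5

Fix $A$ with $|A|=a<k$ and $o\notin A$. Write $B=B_{A,o}$ and $\delta=\delta(A,o)$. Put
$$b=2pk,\quad \Delta=7Dpk^2,\quad L=T-b\ge T/2,\quad \ell=b^2\Delta\log(2b\Delta T).$$
It suffices to bound the expression in Definition 2 by $C\ell$.

*Step 1: a short relation.* Let $m_{i,t}$ be column $(i,t)$ of the Jacobian on the whole time axis. It is supported on $[t,t+p]$, and its entries have degree at most $D$. We seek coefficients $c_{i,j}$, for $i\in A\cup\{o\}$ and $0\le j\le2pa$, such that
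$$\eta_0=\sum_{i,j}c_{i,j}m_{i,j}$$
is orthogonal to every $m_{i,t}$ with $i\in A$.

Only the times $-p\le t\le2pa+p$ impose conditions. So there are $a(2pa+2p+1)$ homogeneous linear equations. The number of unknowns, $(a+1)(2pa+1)$, is larger by one.

The coefficients of the system are polynomials of degree at most $2D$. By (3), each minor is either almost surely zero or almost surely nonzero. Cramer's rule on a largest nonsingular submatrix gives a nonzero solution whose entries are signed minors or zero. These entries have degree at most $6Dpk^2$. Consequently $\eta_0$ has degree at most $\Delta$ and is supported on $[0,b]$.

For $1\le t\le L$, shift this construction by $t$ time steps, shifting the underlying noise as well. Call the resulting vector $\eta_t$, and let $u_t\in\mathbb R^T$ hold its coefficients on process $o$. All columns used are supported in $[1,T]$, so they are columns of $M$. Moreover, $\eta_t$ is orthogonal to all columns of $M_A$. Therefore
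$$Bu_t=\eta_t\qquad(1\le t\le L).\tag{12}$$
Since $M$ is invertible, $\eta_t\ne0$, and hence $u_t\ne0$. By stationarity, Lemma 4 applies to both families. Write
$$U=(u_1,\dots,u_L),\qquad\alpha=\|u_t\|_2,\qquad\mu=\|\eta_t\|_2/\alpha .$$

*Step 2: crude bounds.* The singular values of $B$ lie between $\|M^{-1}\|^{-1}$ and $\|M\|$. Both $\|M\|$ and $\|M^{-1}\|$ are at least one, and $E|M|^2\le T\kappa$.

The rows of $M^{-1}$ are gradients of the variables $X_{i,t}$ with respect to the noise. Hermite expansion gives $E|\nabla q|^2\le D\,Eq^2$ for a polynomial of degree at most $D$. So $E|M^{-1}|^2\le DT\kappa$. With $\Lambda'=\Lambda+\log(DT)$, we get
$$E\log\|M^{\pm1}\|\le\Lambda',\qquad|\delta|\le\Lambda',\qquad b\Lambda'\le CT\ell .\tag{13}$$
The last inequality uses $T\ge\Lambda$.

*Step 3: $\mu$ is not much larger than $e^\delta$.* The product of the $L$ largest singular values of $B$ is at least $\operatorname{vol}(BU)/\operatorname{vol}U$. Apply Lemma 4 using (12), and use (13) for the other $b$ singular values. This gives
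$$T\delta\ge L(\log\mu-C\ell)-b\Lambda'.$$
By (13) again,
$$\log\mu\le\delta+2b\Lambda'/L+C\ell\le\delta+C\ell .\tag{14}$$

*Step 4: few singular values are much larger than $\mu$.* Let $Y=(I+\mu^{-2}B^\top B)^{1/2}$. By (12), $E|Yu_t|^2=2\alpha^2$. Hadamard's and Jensen's inequalities give
$$E\log\operatorname{vol}(YU)\le L\log(\sqrt2\,\alpha).$$
Lemma 4 gives $E\log\operatorname{vol}U\ge L(\log\alpha-C\ell)$. The product of the $L$ smallest singular values of $Y$ is at most $\operatorname{vol}(YU)/\operatorname{vol}U$. Hence
$$E\sum_{j>b}\tfrac12\log\big(1+\sigma_j(B)^2/\mu^2\big)\le CT\ell .$$

By (14), replacing $\mu$ with $e^\delta$ raises each term by at most $C\ell$. By (13), the first $b$ terms, with $e^\delta$ in place of $\mu$, have total expectation at most $b(1+2\Lambda')\le CT\ell$. Dividing by $T$ proves the lemma. ∎

### Proof of Theorem 2

Take $T=\Lambda+4pk$. By Theorem 1, every set of size at most $k$ satisfies
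$$|f(S)-v_T(S)|\le\epsilon_0:=pk+Ck\log(Dpk\Lambda).$$
The greedy rule therefore gives
$$\max_{o\notin S_i}\big(\delta(S_i,o)-\pi_o\big)\le(f-\pi)(S_{i+1})-(f-\pi)(S_i)+2\epsilon_0+2\epsilon .$$
Apply Lemma 3 with $A_i=S_i$. The sum telescopes, so for $|O|=j$,
$$(f-\pi)(O)\le(f-\pi)(S_j)+(2k+1)\epsilon_0+2k\epsilon+k^2\theta_T(k).$$
Lemma 5 proves the first claim. For the second, take $j$ to be the size of an optimal set. ∎

### Proof of Corollary 1

The matrix $M_S$ has a maximal square submatrix of determinant one. So
$$0\le\tfrac1T\log\operatorname{vol}M_S\le k\log\|M\|.$$
Since $E\|M\|^2\le Te^\Lambda$ and $\Lambda\le T$, this variable has second moment at most $Ck^2T^2$. Chebyshev's inequality and a union bound show that, with probability at least $1-\zeta$, all of the at most $nk$ estimates are within one of $v_T$. Apply Theorem 2 with $\epsilon=\epsilon_0+1$. The final choice among the $S_j$ loses at most $2\epsilon$ more, and all these terms are absorbed into the stated gap. ∎

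### Proof of Theorem 3

Write $\langle\cdot\rangle$ for the mean over the unit circle. Let $K(z)=M(z)^*M(z)$, so that the spectral density of $X$ is $K^{-1}$. Let $\tau_S(z)$ be the exterior product of the columns of $M(z)$ indexed by $S$. It is a vector polynomial of degree at most $p|S|$, and $|\tau_S|^2=\det K_{SS}$.

The Kolmogorov–Szegő formula and (2) give $f(S)=\frac12\langle\log\det(K^{-1})_{\bar S\bar S}\rangle$. Jacobi's identity gives $\det(K^{-1})_{\bar S\bar S}=\det K_{SS}/\det K$. Stability and Jensen's formula give $\langle\log\det K\rangle=0$. Therefore
$$f(S)=\langle\log|\tau_S|\rangle .\tag{15}$$

By the Fejér–Riesz theorem, $|\tau_S(z)|=|c\prod_a(z-z_a)|$ on the circle, with at most $p|S|$ factors. We have $|z-z_a|\le2\max(1,|z_a|)$ and $\langle\log|z-z_a|\rangle=\log\max(1,|z_a|)$. Together with the maximum principle, this yields
$$|\tau_S(z)|\le2^{p|S|}e^{f(S)}\qquad(|z|\le1).\tag{16}$$

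(a) Let $r=pk$. On the unit circle, the absolute values of the Lagrange basis polynomials of the grid sum to at most
$$\sum_{j=0}^r\frac{2^r}{(2/r)^r\,j!\,(r-j)!}=\frac{(2r)^r}{r!}\le(2e)^r .$$
Let $O$ be an optimal set, which we may take to be nonempty. By (15) and interpolation, some grid point $z$ has
$$\log|\tau_O(z)|\ge\mathrm{OPT}-pk\log(2e).$$
The algorithm thus returns a set $S$, found at some grid point $z'$, with
$$\log|\tau_S(z')|\ge\mathrm{OPT}-pk\log(2e)-Ck.$$
Now apply (16). The algorithm makes $k(pk+1)$ calls on rational matrices of polynomial bit length.

(b) Let $O$ be optimal, with $|O|=j$, and let $|z|=1$. For $1\le i\le j$, project $M(z)_O$ away from the columns indexed by $S_{i-1}$. This changes it by a matrix of rank at most $i-1$. So $\sigma_i(M(z)_O)$ is at most the Frobenius norm of the projection, and
$$\sigma_i(M(z)_O)^2\le\sum_{o\in O\setminus S_{i-1}}\frac{|\tau_{S_{i-1}\cup\{o\}}(z)|^2}{|\tau_{S_{i-1}}(z)|^2}\le\frac{k\,4^{pi}e^{2f(S_i)}}{|\tau_{S_{i-1}}(z)|^2}.$$
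The last step uses (16) and the greedy rule. Take logarithms, average over the circle, and sum over $i$. By (15),
$$f(O)\le f(S_j)+\tfrac k2\log k+\tfrac{\log2}2\,pk(k+1)\le f(S_j)+pk^2 .\qquad∎$$

### Proof of Theorem 4

An instance of three-dimensional matching has three classes of $k$ elements and a list of triples, each with one element from every class. Petrank [24] proved that, for some $\epsilon_1>0$, it is NP-hard to distinguish the following cases:

- there is a perfect matching;
- every matching has at most $(1-\epsilon_1)k$ triples.

For a set $S$ of at most $k$ triples, let $\operatorname{cov}(S)$ be the number of covered elements. Deleting at most $3|S|-\operatorname{cov}(S)$ triples removes all overlaps. So $S$ contains a matching of size at least $\operatorname{cov}(S)-2k$. On instances with a perfect matching, it is therefore NP-hard to find $S$ with $\operatorname{cov}(S)>(3-\epsilon_1)k$.

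Create a source process for each triple, consisting of white noise, and a sink process for each element. Let $d_e$ be the number of triples of $S$ that contain the element $e$.

(a) Put $m=\lfloor(p-1)/2\rfloor$ and
$$q_1=\tfrac{11}{20}(1+z),\qquad q_2=\tfrac{11}{20}(1-z^2),\qquad q_3=\tfrac{11}{20}(1-z).$$
A sink in class $a$ receives the sum of its incident sources through the filter $z\,q_a(z)^m$, plus its own noise. The network is feedforward, so it is stable.

Let $z=e^{i\omega}$ with $|\omega|\le\pi$. The inequalities $|q_a(z)|>1$ force $|\omega|$ into $[0,\pi/3)$, $(\pi/3,2\pi/3)$ and $(2\pi/3,\pi]$, respectively. So at most one of them holds at any frequency. The three means $\langle\log^+|q_a|\rangle$ equal the same constant $\gamma>0$.

Let $S$ be a set of sources, with incidence matrix $N_a$ in class $a$. Then
$$|\tau_S|^2=\det\Big(I+\sum_a|q_a|^{2m}N_a^\top N_a\Big).$$
Keep only a class $a$ with the largest $|q_a|$. The log-determinant becomes $\sum_{e\text{ in class }a}\log(1+|q_a|^{2m}d_e)$. Each covered element contributes between $2m\log^+|q_a|$ and $2m\log^+|q_a|+d_e$. Restoring the other two classes adds between zero and their trace, which is at most $2|S|$. By (15),
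$$\gamma m\operatorname{cov}(S)\le f(S)\le\gamma m\operatorname{cov}(S)+\tfrac32|S| .$$
Selecting a sink deletes its row from the incidence matrices in this determinant, so it cannot increase $f$.

Suppose a perfect matching exists. The sources of any solution within $cpk$ of the optimum then cover at least
$$3k-\frac{(cp+3/2)k}{\gamma m}$$
elements. For small $c$ and large $p$, this exceeds $(3-\epsilon_1)k$.

(b) Add one white-noise control process, and quantize it into three equally likely levels. If its previous level is $a$, each sink in class $a$ receives $g$ times the sum of the previous values of its incident sources. The other sinks receive no input at that step. Every sink also has its own noise.

For a set $S$ of sources, the control process lies in $\bar S$. Hence $f(S)=\frac16\sum_e\log(1+g^2d_e)$, and
$$\tfrac13\operatorname{cov}(S)\log g\le f(S)\le\tfrac13\operatorname{cov}(S)\log g+\tfrac12|S| .$$
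Selecting sinks only removes outputs. Selecting the control process adds at most the entropy $\log3$ of its level. So $\mathrm{OPT}\le k\log g+Ck$.

If a perfect matching exists, then $\mathrm{OPT}\ge k\log g$. The sources of a solution within $ck\log g$ of the optimum then cover at least $3k-3ck-Ck/\log g$ elements. For small $c$ and large $g$, this exceeds $(3-\epsilon_1)k$. ∎
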